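# A Classification of Bisymmetric Utility Theories, from Probabilities to Spohn's Epistemic Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine all ways of evaluating lotteries on a finite experiment that are continuous, weakly monotone, and indifferent to the order in which independent trials are resolved. Equivalently, we find all continuous, nondecreasing, idempotent, bisymmetric operations on a compact interval, in any number of variables. These operations were known under strict monotonicity, beginning with Aczél in 1948, and under symmetry, by work of Fodor and Marichal in 1997. We assume neither. If every state matters in some context, the preference has a two-component linear utility of the kind that Giang and Shenoy proposed for Spohn's theory, and its weights yield probabilities or Spohnian degrees of disbelief. No calculus of uncertainty is assumed.

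## 1 Introduction

Our aim is to find every utility theory that treats independent trials as coherently as the probabilistic and Spohnian theories do.

Giang and Shenoy [8] showed that Spohn's epistemic beliefs [16] support a linear utility theory parallel to that of von Neumann and Morgenstern. Their axioms take Spohn's calculus as given, since it is built into the rule for reducing compound lotteries. This leaves two questions. Why should a decision maker use that calculus? And what else could she use?

The two theories share a property that mentions no calculus: it does not matter which of two independent trials is resolved first. For certainty equivalents, this is the equation of *bisymmetry*. Aczél [1] proved that its continuous, idempotent, strictly increasing solutions are expected utilities (see [13] for several variables). Spohnian utility escapes his theorem because it is only weakly increasing. Fodor and Marichal [7] found the weakly increasing solutions that are symmetric. Symmetry, however, makes all states equally credible, so it also excludes degrees of disbelief.

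We solve the equation with neither assumption (Theorem 1). The interval of prizes splits into three zones. The two outer zones carry generalized expectations, which combine addition with maximization in the lower zone and with minimization in the upper zone. In the middle zone, either the decision maker maximizes ordinary expected utility, or a single state leads and the others can only perturb its prize.

We then weaken Aczél's hypothesis by one quantifier. He requires a better prize in a state to be a strict improvement in *every* context, and we require this in *some* context. Giang and Shenoy's two-component linear formula then follows (Theorem 2), and so do numerical probabilities or degrees of disbelief (Theorem 3).

The paper is organized as follows. Section 2 introduces scales and weights. Section 3 gives the axioms, proves the classification, and illustrates it. Section 4 derives probabilities and degrees of disbelief. Section 5 discusses earlier work, and Section 6 concludes.

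## 2 Spohnian Utility, Scales and Weights

Let $\Omega=\{1,\dots,n\}$ be a set of states, with $n\ge2$. A Spohnian disbelief vector $\kappa$ has nonnegative entries and $\min_i\kappa_i=0$. In [8], the utility of a prize is a pair $(a,b)$ with $\min(a,b)=0$, and pairs are ordered by $b-a$. A lottery that pays $x_i$ in state $i$ has utility

$$\min_i\{\kappa_i+U(x_i)\},\tag{1}$$

computed componentwise. We allow real values where [8] uses integers.

A **scale** is a compact interval, possibly a point, with a continuous, nondecreasing, commutative and associative operation $\oplus$ whose neutral element $0$ is the least point. Scales are completely described by the ordinal sum theorem [12, 10]:

> The idempotents ($s\oplus s=s$) form a closed set containing both endpoints. Call the components of its complement *cells*. The closure of each cell has a coordinate with range $[0,\ell]$, $0<\ell\le\infty$, unique up to a positive factor, in which $s\oplus t=\min(s+t,\ell)$. If $s$ and $t$ are not in the same cell, then $s\oplus t=\max(s,t)$.

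A cell is *unbounded* if $\ell=\infty$. A map $p$ is *additive* if $p(0)=0$ and $p(s\oplus t)=p(s)\oplus p(t)$. **Weights** on a scale are commuting, continuous, nondecreasing, additive self-maps $p_1,\dots,p_n$ such that $\bigoplus_i p_i(s)=s$ for all $s$. They define the **expectation** $\bigoplus_i p_i(s_i)$.

A single unbounded cell with $p_i(s)=\pi_i s$ gives probabilistic expectation. The scale $[-\infty,0]$ with $\oplus=\max$ and $p_i(s)=s-\kappa_i$ gives either component of (1), up to sign.

We write $\wedge$ and $\vee$ for minimum and maximum. We use without comment that a function which is nondecreasing and continuous in each variable is jointly continuous. Our scales will come from the following standard construction.

**Lemma 1** *Let $T_t$, $t\in[t_0,t_1]$, be commuting self-maps of $[a,b]$, with $T_t(s)$ continuous and nondecreasing in $s$ and $t$. Suppose that $T_{t_0}$ is the identity and $T_{t_1}^k(a)\to b$. Let $\mathcal T$ be the semigroup they generate. Then every point of $[a,b)$ is $T(a)$ for some $T\in\mathcal T$, and $[a,b]$ is a scale in which $T(s)=s\oplus T(a)$ for all $T\in\mathcal T$.*

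**Proof:** For the first claim, apply the intermediate value theorem to $t\mapsto T_t^k(a)$. If $s=T'(a)$ and $r=T(a)$, then $T(s)=T'(r)$. This value therefore depends only on $s$ and $r$, and we call it $s\oplus r$. The operation is commutative, associative, nondecreasing and continuous, with neutral element $a$. Since $s\vee r\le s\oplus r\le b$, it extends continuously to $b$. ∎

## 3 Lotteries and Their Certainty Equivalents

The set of prizes is $I=[0,1]$. There is one experiment, with outcomes in $\Omega$, which can be repeated independently. A *lottery* is a prize or a list $[L_1,\dots,L_n]$ of lotteries. The list means that a fresh trial is made and $L_i$ is received in state $i$. It is *simple* if all the $L_i$ are prizes.

**Axiom 1 (Ordering)** *The relation $\succeq$ on lotteries is complete and transitive. For prizes, $x\succeq y$ if and only if $x\ge y$.*

**Axiom 2 (Independent trials)** *$[L,\dots,L]\sim L$. For every $n\times n$ array of lotteries, $[[L_{ij}]_j]_i\sim[[L_{ij}]_i]_j$.*

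This replaces the reduction axiom of [8]. A trial that affects nothing can be skipped, and two trials can be made in either order.

**Axiom 3 (Substitutability)** *If $L_i\succeq L_i'$ for all $i$, then $[L_1,\dots,L_n]\succeq[L_1',\dots,L_n']$.*

A strict improvement on one branch need not be a strict improvement overall. This is what admits qualitative theories.

**Axiom 4 (Continuity)** *Each simple lottery $x\in I^n$ is indifferent to a prize $M(x)$ that depends continuously on $x$.*

Under these axioms, $M$ is continuous, nondecreasing, idempotent ($M(x,\dots,x)=x$) and bisymmetric:

$$M\big(M(x_{11},\dots,x_{1n}),\dots,M(x_{n1},\dots,x_{nn})\big)=M\big(M(x_{11},\dots,x_{n1}),\dots,M(x_{1n},\dots,x_{nn})\big).\tag{2}$$

We call such an $M$ a **solution**. It determines $\succeq$ by folding back the lottery tree. Conversely, every solution gives a preference that satisfies the axioms.

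Every expectation on a scale is a solution, since both sides of (2) equal $\bigoplus_{i,j}p_ip_j(x_{ij})$. A solution restricts to a solution on any closed subinterval. Reversing the order of $I$ also preserves solutions, so each construction and statement below has a *mirror image*.

### 3.1 Two forms of solution

**Form I (a probabilistic middle zone).** The data are the following.

- Prizes $\alpha<\beta$, an increasing homeomorphism $\varphi:[\alpha,\beta]\to[0,1]$, and a probability vector $\pi$ with at least two positive entries.
- A scale $S$ consisting of $[0,\alpha]$ followed by one unbounded cell and its top. We regard $[0,\beta]$ as part of $S$ by giving $x\in(\alpha,\beta]$ the coordinate $\varphi(x)$ in this last cell.
- Weights on $S$ such that $p_i$ multiplies the last cell by $\pi_i$ if $\pi_i>0$, and maps it into $[0,\alpha]$ if $\pi_i=0$.

We require

$$M(x)\wedge\beta=\bigoplus_i p_i(x_i\wedge\beta).\tag{3}$$

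The value $M(x)\vee\alpha$ is given by the mirror image of (3), with $1-\varphi$, the same $\pi$, and its own scale and weights.

**Form II (a leading state).** After renumbering the states, write a simple lottery as $(x,y)$ with $y=(y_2,\dots,y_n)$. Let $se_k$ denote the vector $y$ with $s$ in position $k$ and $0$ elsewhere.

Choose $\alpha\le\beta$ and a possibly empty family of disjoint open intervals $C\subseteq(\alpha,\beta)$. The *pieces* are $[0,\alpha]$, $[\beta,1]$ and the closures $\bar C$.

*Lower zone.* The interval $[0,\alpha]$ is a scale with weights satisfying $p_1(\alpha)=\alpha$, and

$$M(x,y)=p_1(x)\oplus G(y)\qquad(x\le\alpha).\tag{4}$$

Here $G:I^{n-1}\to[0,\alpha]$ is continuous and nondecreasing, $G(0)=0$, and:

- (a) if $y_k\le\alpha$, then $G(y)=G(y')\oplus p_k(y_k)$, where $y'$ is $y$ with $y_k$ replaced by $0$;
- (b) $G(y)$ is unchanged when a coordinate moves within $[\beta,1]$ or within some $\bar C$;
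- (c) $p_1G(y)=G(y)$ if no coordinate of $y$ lies in $(0,\alpha)$;
- (d) $p_kG(y)=\bigoplus_{j\ge2}p_jG(y_je_k)$ for each $k\ge2$.

*Upper zone.* For $x\ge\beta$ we use the mirror image of (4), with its own data.

*Middle zone.* Each $\bar C$ has an increasing homeomorphism $\varphi_C$ onto $[-\infty,\infty]$, $[-\infty,0]$ or $[0,\infty]$. For $x\in\bar C$,

$$\varphi_C(M(x,y))=\varphi_C(x)+H_C(y),\quad\text{truncated to the range of }\varphi_C.\tag{5}$$

The function $H_C:I^{n-1}\to\mathbb R$ is continuous and nondecreasing, vanishes on $C^{n-1}$, and is unchanged when a coordinate moves within any piece. It is nonnegative if the range is $[-\infty,0]$, and nonpositive if the range is $[0,\infty]$. For every other $x\in[\alpha,\beta]$, we have $M(x,y)=x$.

Conditions (a)–(d) say that $G$ is nearly an expectation. By (a), it is one on $[0,\alpha]^{n-1}$. By (d), $G(y)$ and $\bigoplus_jG(y_je_j)$ have the same image under every $p_k$ with $k\ge2$. For two states, (c) and (d) are automatic, because $p_1$ is then the identity on $[p_2(\alpha),\alpha]$. In that case $G$ is any continuous nondecreasing extension of $p_2$ that satisfies (b).

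We will show that these two forms are the only solutions.

### 3.2 Anchors and floors

Fix a solution $M$. An *event* is a nonempty proper subset $E$ of $\Omega$. Given $E$, let $N(x,y)$ be the value of the lottery that pays the prize $x$ on $E$ and the vector $y$ off $E$. When $y$ is constant we write $x\cdot y$, or $xy$. Equation (2) gives

$$M(x\cdot y)=M(x)\cdot M(y)\tag{6}$$

for vectors $x,y$, multiplied componentwise. In particular,

$$N(x\cdot x',y\cdot y')=N(x,y)\cdot N(x',y'),\qquad (xy)(zw)=(xz)(yw).$$

An *endomorphism* is a continuous nondecreasing map $h$ with $h(M(x))=M(h(x_1),\dots,h(x_n))$. By (6), the maps $x\mapsto xt$ and $x\mapsto tx$ are endomorphisms. We write $p_i(s)$ for the value of the lottery that pays $s$ in state $i$ and $0$ elsewhere. By (2), the $p_i$ commute.

Call $c$ an **anchor** of $E$ if $c\cdot0=c\cdot1=c$. Then $N(c,w)=c$ for every $w$, so $N(x\cdot c,y\cdot w)=N(x,y)\cdot c$ does not depend on $w$. Hence

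$$N(s,y\cdot w)=N(s,y)\quad\text{if } c\text{ is an anchor and }s\in I\cdot c.\tag{7}$$

If $xt=x't$, then $(x'x)(tu)=(x't)(xu)=(xt)(xu)=x(tu)$, and similarly $(x'x)(ut)=x'(ut)$. Thus

$$xt=x't\ \Longrightarrow\ (x'x)s=xs\ \text{ for } s\in t\cdot I,\quad (x'x)s=x's\ \text{ for } s\in I\cdot t.\tag{8}$$

Let $\alpha_E$ be the least solution of $a\cdot1=a$, and let $\beta_E$ be the greatest solution of $b\cdot0=b$. Iterating $x\mapsto x\cdot1$ from a point below $\alpha_E$ converges to $\alpha_E$. The mirror statement holds for $\beta_E$. In the next two lemmas we drop the subscript.

**Lemma 2** *If $1\cdot\alpha>\alpha$, then $\beta$ is an anchor of $E$. If $E$ has an anchor, then $\alpha\le\beta$ and both are anchors.*

**Proof:** Suppose $1\cdot\alpha>\alpha$. For $z,w\ge\alpha$, the value $(x\alpha)(zw)=(xz)\alpha$ does not depend on $w$. So $s(zw)=sz$ for $s\in[\alpha,1\cdot\alpha]$.

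Iterating $z\mapsto z\alpha$ from $1$ converges to the greatest solution $c$ of $c\alpha=c$, and $\alpha\le c\le 1\cdot\alpha$. It follows that $s\cdot1=sc$ for $s\in[\alpha,1\cdot\alpha]$. In particular, $c\cdot1=c$. If $c=\alpha$, then $s=1\cdot\alpha$ would satisfy $s\le s\cdot1=s\alpha\le s$, against the maximality of $c$. Hence $c>\alpha$.

Let $t\le\alpha$ be the least prize with $ct=c$, and suppose $t>0$. Since $c>t$, we can choose $w<t$ with $cw\ge t$. For $z\in[w,t]$ we have

$$c(tz)=(ct)(cz)=c(cz)=c.$$

So $tz\ge t$, which means $tz=t$. Consequently

$$cz=(ct)(zz)=(cz)(tz)=(cz)(tt)=c(zt)=(cz)(ct)=(cz)(c\cdot1)=c(z\cdot1).$$

The iterates of $z\mapsto z\cdot1$ from $w$ converge to $\alpha\ge t$, so they exceed $t$ or converge to it. Either way $cw=c$, a contradiction. Thus $t=0$ and $c$ is an anchor. Then $\beta\ge c$ and $\beta\alpha=\beta$, so $c=\beta$.

Now let $c$ be any anchor, so that $\alpha\le c\le\beta$. If $1\cdot\alpha=\alpha$, then $\beta=\beta\cdot0\le1\cdot\alpha=\alpha$, and $\beta=c$. So $\beta$ is an anchor in either case. By the mirror argument, so is $\alpha$. ∎

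**Lemma 3** *Suppose $E$ has an anchor, and put $f(x)=x\cdot0$ and $g(x)=0\cdot x$. Then $J=[0,\alpha]$ is a scale, $f$ is an additive map of $J$ onto itself, and*

$$N(x,y)=f(x)\oplus N(0,y)\qquad(x\in J).$$

*Finite sums of elements of $[0,g(1)]$ are dense in $J$.*

**Proof:** Since $\alpha$ and $\beta$ are anchors, $f$ maps each of $J$ and $[0,\beta]$ onto itself, and $J\cdot I\subseteq J$.

First, let $s\in[g(\alpha),\alpha]$. Repeated use of (7) gives $s\cdot0=s(0\cdot1)=\dots=s\alpha$, so $f(s)=s$. Hence $g(z\cdot0)=f(g(z))=g(z)$ for $z\ge\alpha$. Iterating from $z=1$ gives $g(1)=g(\beta)$. Every value $N(0,y)$ therefore equals $g(t)$ for some $t\le\beta$.

Second, we show that $N(0,y)=N(0,y')$ implies $N(x,y)=N(x,y')$ for all $x\in J$. Writing $x=x'\cdot0$, we get

$$N(x,y\cdot y')=N(x',y)\cdot N(0,y')=N(x',y)\cdot N(0,y)=N(x,y).$$

If the claim holds for $x_1\in J$ and $x=x_1u$, we also get

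$$N(x,y\cdot y')=N(x_1,y)\cdot N(u,y')=N(x_1,y')\cdot N(u,y')=N(x,y').$$

So the claim holds on a closed set that contains $0$, and that contains $[x_1,x_1\cdot1]$ whenever it contains $x_1$. This set is $J$.

Third, suppose $x<x'$ in $J$ and $f(x)=f(x')$. By the first step $x<g(\alpha)$, so $x$ lies in both $0\cdot I$ and $I\cdot0$. Taking $t=0$ and $s=x$ in (8) gives $x'x=x$. Then (8) gives $xs=x's$ for every $s\le\beta$.

For $t\le\beta$ we can therefore define a continuous nondecreasing map $T_t:J\to J$ by $T_t(f(x))=xt$. We have $T_0=\mathrm{id}$ and $T_t(0)=g(t)$. The identity $f(xt)=f(x)f(t)$ gives $fT_t=T_{f(t)}f$. The identity $(xt)(u\cdot0)=(xu)(t\cdot0)$ then gives

$$T_{f(u)}T_{f(t)}f^2=T_{f(t)}T_{f(u)}f^2.$$

By the surjectivity of $f$, the $T_t$ commute. Also $T_\beta(s)\ge s\beta=s\cdot1$ by the first two steps, so $T_\beta^k(0)\to\alpha$.

Lemma 1 now supplies a scale with $xt=f(x)\oplus g(t)$, together with the density claim. The relation $fT_t=T_{f(t)}f$ shows that $f$ is additive. The first two steps give the formula for $N$. ∎

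Call $e$ a **floor** if $e\cdot0=0\cdot e=e$ for some event. A **ceiling** is the mirror notion. The prize $0$ is always a floor, and $1$ is always a ceiling.

**Lemma 4** *Let $e$ be a floor. Then $M(x)\vee e=M(x_1\vee e,\dots,x_n\vee e)$ for all $x\in I^n$. On $[0,e]$, $M$ is the expectation on a scale with weights $p_i$, and $p_i(e)=e$ for at least two states.*

**Proof:** Use an event that makes $e$ a floor. Let $y\ge e$, $u=0\cdot y$ and $v=ey$, so that $e\le u\le v$. Then

$$v=(e\cdot0)(yy)=vu,\qquad ue=(0\cdot e)(ye)=(ee)(ye)=ve.$$

Since $u\in e\cdot I$, (8) gives $(vu)u=uu$, that is, $v=u$. So $0\cdot y=ey$, and likewise $y\cdot0=ye$. Multiplication by $y\ge e$, on either side, thus does not distinguish a prize $z$ from $z\vee e$.

Now put $u=M(x)\vee e$ and $v=M(x_1\vee e,\dots,x_n\vee e)$. By (6), $yu=yv$ and $uy=vy$ for all $y\ge e$. Hence $u=uu=uv=vv=v$.

Next apply Lemma 3 to the restriction of $M$ to $[0,e]$, where $e$ is an anchor and $\alpha_E=e$. It gives $xy=f(x)\oplus g(y)$, and now both $f$ and $g$ are onto. By (6),

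$$M(f(x)\oplus g(y))=M(f(x))\oplus M(g(y)),$$

so $M$ is additive. It follows that $M(x)=\bigoplus_ip_i(x_i)$ and that the $p_i$ are weights. Each $p_i(e)$ is idempotent, so $e=f(e)=\max_{i\in E}p_i(e)$. The same holds for the complement of $E$. ∎

### 3.3 The middle zone

We use Aczél's theorem [1, 2] in the following form. *A continuous, strictly increasing, idempotent, bisymmetric binary operation on an interval becomes $\theta x+(1-\theta)y$, for some $0<\theta<1$, after a continuous increasing change of coordinate.*

**Lemma 5** *Suppose that $0$ is the only floor, that $1$ is the only ceiling, and that neither $E$ nor its complement has an anchor. Then $\varphi(M(x))=\sum_i\pi_i\varphi(x_i)$ for an increasing homeomorphism $\varphi$ of $I$ and a probability vector $\pi$ with $0<\pi(E)<1$.*

**Proof:** By Lemma 2, $\alpha_E$ is a ceiling, so $t\cdot1>t$ for $t<1$. Likewise $1\cdot t>t$ for $t<1$, and $t\cdot0<t$ and $0\cdot t<t$ for $t>0$. Thus $(t\cdot I)\cap(I\cdot t)$ is a neighborhood of $t$ in $I$.

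By (8), the closed set $\{t:xt=x't\}$ is open, so it is empty or all of $I$. The same holds for $\{t:tx=tx'\}$.

Call $x$ and $x'$ equivalent if $xt=x't$ for all $t$. The classes are closed intervals. Suppose that $[x,x']$ is a class with $x<x'$. For each $s$, the points $sx$ and $sx'$ are equivalent, because $(sx)t=(st)(xt)$. They are distinct for $s=x$, since $xx'=x'x'=x'$, and therefore they are distinct for every $s$.

The class containing $[sx,sx']$ is then locally constant in $s$, so it is always $[x,x']$. This gives $0\cdot x\ge x$ and $1\cdot x'\le x'$, whence $x=0$ and $x'=1$. But then $zt=t$ for all $z$ and $t$, and the complement of $E$ has an anchor.

So the operation is strictly increasing in its first variable, and similarly in its second. In Aczél's coordinate, (6) is Jensen's equation with weight $\theta$. Hence the continuous function $M$ is affine. Monotonicity and idempotence give the stated form, with $\pi(E)=\theta$. ∎

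**Lemma 6** *Let $e$ be the greatest floor and $e'$ the least ceiling. Either some event $\{i\}$ has an anchor, or $e<e'$ and the restriction of $M$ to $[e,e']$ satisfies the hypotheses of Lemma 5 for some event.*

**Proof:** Let $p_i'(s)$ be the value of the lottery that pays $s$ in state $i$ and $1$ elsewhere. Put $D=\{i:p_i(e)=e\}$ and $D'=\{i:p_i'(e')=e'\}$. By Lemma 4 we can choose distinct states $i\in D$ and $j\in D'$. Monotonicity gives $e=p_i(e)\le p_j'(e')=e'$.

Suppose $e=e'$. If $i\in D\cap D'$, then $e$ is an anchor of $\{i\}$. If $D$ and $D'$ were disjoint, let $x$ be $0$ on $D$ and $1$ elsewhere. Lemma 4 and its mirror image would give

$$M(x)\wedge e=\max_{k\notin D}p_k(e)<e,\qquad M(x)\vee e=\min_{k\in D}p_k'(e)>e,$$

which is impossible.

Suppose $e<e'$. By Lemma 4, truncation to $[e,e']$ is an endomorphism, and the restriction to $[e,e']$ has no floor except $e$ and no ceiling except $e'$. So we may assume that, in this restriction, every event or its complement has an anchor.

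These properties pass to the range $Y$ of any nonconstant endomorphism of $[e,e']$. Indeed, anchors map to anchors, and the least preimage of a floor is a floor. Call $E$ *decisive* on $Y$ if $xy=x$ for all $x,y\in Y$. Choose $Y$ with as many decisive events as possible.

We claim that an event with an anchor in $Y$ is decisive on $Y$. Suppose it is not. Then there are an anchor $c$ and a point $s\in Y\cdot c$ that is not an anchor. For otherwise the least anchor would be a floor and the greatest would be a ceiling. Both endpoints of $Y$ would be anchors, and so would every point of $Y\cdot\min Y=Y$.

The endomorphism $y\mapsto sy$ of $Y$ is nonconstant, and $(sz)(sw)=s(zw)=sz$ by (7). The event is thus decisive on its range. This contradicts the choice of $Y$ and proves the claim.

So every event or its complement is decisive on $Y$. Let $E$ be a minimal decisive event, and suppose it splits into nonempty sets $E_1$ and $E_2$. Their complements are decisive. Let $x_{ij}=\max Y$ if $i\in E_1,\ j\notin E_2$ or if $i\in E_2,\ j\notin E_1$, and let $x_{ij}=\min Y$ otherwise. Each row indexed by $E$ has value $\max Y$, and each column indexed by $E$ has value $\min Y$. This contradicts (2). Hence $E$ is a single state.

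Finally, $Y$ is the range of an endomorphism of $I$. Let $a$ be the greatest preimage of $\min Y$ and $b$ the least preimage of $\max Y$. Then $a\cdot1=a<b=b\cdot0$. So $\alpha_E\le a<b\le1\cdot\alpha_E$, and $E$ has an anchor by Lemma 2. ∎

When $E=\{1\}$, a different way of writing (2) is convenient. For $z\in I^{n-1}$ and a square array $W$ with rows $W_2,\dots,W_n\in I^{n-1}$, let $z\circ W$ have coordinates $M(z_k,W_k)$. Then (2) reads

$$M(M(x,y),z\circ W)=M(M(x,z),y\circ W^{\mathsf T}).\tag{9}$$

**Lemma 7** *Suppose $E=\{1\}$ has an anchor, and put $\alpha=\alpha_E$ and $\beta=\beta_E$. For $x\in[\alpha,\beta]$, $M(x,y)$ is as in the middle zone of Form II. The intervals $C$ are the components, within $[\alpha,\beta]$, of $\{x:x\cdot1>x\}$ and of $\{x:x\cdot0<x\}$.*

**Proof:** Let $R_y(x)=M(x,y)$, a self-map of $[\alpha,\beta]$. Since $[\alpha,\beta]\subseteq I\cdot\alpha$, (7) shows that $R_z$ is unchanged when a coordinate $z_k$ moves within $z_k\cdot I$. Hence $R_{z\circ W}=R_z$, and the maps $R_y$ commute by (9). Repeating such moves and taking limits shows that $R_y$ is unchanged when a coordinate moves within any piece.

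Let $C=(u,v)$ be a component of $\{x:x\cdot1>x\}$, and fix $t_0\in C$. Then $xt_0=xx=x$ on $\bar C$. The maps $x\mapsto xt$ with $t\ge t_0$ fix $u$ and $v$, and they satisfy Lemma 1 on every $[x,v]$ with $x\in C$. Let $\mathcal T$ be the semigroup they generate.

We claim that any $T\in\mathcal T$ with a fixed point $s\in C$ is the identity on $C$. It fixes the orbit $\mathcal T(s)\supseteq[s,v)$. Let $r$ be the infimum of its fixed points in $C$, and suppose $r>u$. There is $x\in(u,r)$ with $x\cdot1=r$. Then $T^k(x)\to r$, while $T^k(x)\cdot1=T^k(r)=r$. So $r\cdot1=r$, which is impossible in $C$. This proves the claim.

The scale that Lemma 1 puts on $[x,v]$ therefore has no interior idempotent, and is a single cell. In its coordinate, $\mathcal T$ acts by truncated translations. Coordinates are unique up to a factor, so after affine adjustments they fit together as $x\downarrow u$. We obtain a coordinate $\varphi_C$ on $(u,v]$. A positive translation fixes $u$, so $\varphi_C(u)=-\infty$. If $\varphi_C(v)$ is finite, normalize it to $0$.

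Now consider an arbitrary $R_y$. By commutativity, $vt$ is fixed by $x\mapsto x\cdot1$ for every $t$. It varies continuously with $t$, equals $v$ at $t=1$, and cannot enter $C$. So $v$ is an anchor.

If $R_y(x)\le u$ for some $x\in C$, then iterating $x\mapsto x\cdot1$ would give $R_y(v)\le u$. Thus $R_y(C)\subseteq(u,v]$, and $u$ is an anchor too.

For $x$ near $u$, put $H_C(y)=\varphi_C(R_y(x))-\varphi_C(x)$. Since $R_y$ commutes with $\mathcal T$, this does not depend on $x$, and (5) holds on $\bar C$. If $\varphi_C(v)=0$, then $R_y(v)=v$ forces $H_C(y)\ge0$. The other properties of $H_C$ are inherited from $R_y$.

The components of $\{x:x\cdot0<x\}$ are treated in mirror image. Two components that meet must coincide, because their endpoints are anchors and their interior points are not. All remaining points of $[\alpha,\beta]$ are anchors. ∎

### 3.4 The classification

**Theorem 1** *A function $M:I^n\to I$ is continuous, nondecreasing, idempotent and bisymmetric if and only if it has Form I or Form II. These forms therefore describe all preferences that satisfy Axioms 1 to 4.*

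**Proof:** For necessity we follow the two alternatives of Lemma 6.

*No single state has an anchor.* Put $\alpha=e$ and $\beta=e'$. Lemma 5 supplies $E$, $\varphi$ and $\pi$ on $[\alpha,\beta]$. Write $\theta=\pi(E)$. Lemma 4 supplies a scale on $[0,\alpha]$, which we enlarge to $S$ as in Form I. By the same two lemmas, $xy=f(x)\oplus g(y)$ for all $x,y\le\beta$.

The ranges of $f$ and $g$ on $[0,\beta]$ both contain some $[0,\delta]$ with $\delta>\alpha$. As in Lemma 4, (6) gives $M(s\oplus t)=M(s)\oplus M(t)$ for $s,t\in[0,\delta]^n$.

Extend the restriction of $p_i$ to $[0,\delta]$ to a map $\hat p_i$ on $S$. For $s$ in the last cell, let $\hat p_i(s)$ be the sum of $k$ copies of $p_i(s/k)$, with $k$ large, and take the limit at the top. Additivity on $[0,\delta]$ makes this well defined, continuous, nondecreasing and additive. The $\hat p_i$ commute and sum to the identity, because they do so on $[0,\delta]$, which generates $S$. They act on the last cell as Form I requires.

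Let $\hat M(x)=\bigoplus_i\hat p_i(x_i)$ on $[0,\beta]^n$. It agrees with $M$ on $[0,\delta]^n$. It also induces the same binary operation for $E$, so it satisfies (6).

Fix $x\in[0,\beta]^n$. For $\tau\in[0,1]$, form $x(\tau)$ by multiplying by $\tau$ those coordinates that lie in the last cell. Both $m(\tau)=M(x(\tau))$ and $\hat m(\tau)=\hat M(x(\tau))$ are continuous nondecreasing solutions of

$$m(\theta\tau+(1-\theta)\sigma)=m(\tau)\cdot m(\sigma),$$

and they agree near $0$.

If such a function is constant on $[\tau,\tau']$ with $\tau<\tau'$, then varying $\sigma$ shows that it is constant on $[\theta\tau,\theta\tau'+1-\theta]$. By iteration it is constant everywhere. So $m$ and $\hat m$ are both constant or both injective. In the first case they are equal. In the second case one range contains the other, say that of $\hat m$ contains that of $m$. Then $\hat m^{-1}m$ satisfies Jensen's equation and is the identity near $0$, so it is the identity.

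Thus $M=\hat M$ on $[0,\beta]^n$. The mirror image of Lemma 4 now gives (3). The mirror formula follows in the same way.

*State $1$ has an anchor, after renumbering.* Put $G(y)=M(0,y)$ and $J=[0,\alpha]$. Lemma 3 gives (4), and Lemma 7 gives the middle zone. Set $x=0$ and $y=0$ in (9), and then also $z=0$ or $W=0$. This yields

$$G(0\circ W)=G(0\circ W^{\mathsf T}),\qquad G(z\circ W)=p_1G(z)\oplus G(0\circ W),\tag{10}$$

and $p_1G(z)=G(z\circ0)$.

For $z\in J^{n-1}$, we obtain $G(s\oplus t)=G(s)\oplus G(t)$ for $s\in J^{n-1}$ and $t\in[0,g(1)]^{n-1}$. By the density claim of Lemma 3, $G$ is additive on $J^{n-1}$. So the $p_i$ are weights on $J$, and

$$G(z\circ W)=G(z\circ0)\oplus\bigoplus_{k\ge2}p_kG(W_k).\tag{11}$$

Every $y$ equals $z\circ W$ with $z=y$ and $W_k=(y_k,\dots,y_k)$. Starting from this representation, we vary one row.

- If $z_k\in J$, then (11) shows that replacing the $k$th argument $s\in J$ of $G$ by $s\oplus t$ adds $p_k(t)$ to its value, for $t\le g(1)$. Density gives (a).
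- If $z_k\ge\alpha$, the idempotent $p_k(\alpha)$ lies between $p_kG(W_k)$ and $G(z\circ0)$. So the $k$th term of (11) is absorbed, and $G$ is unchanged when $y_k$ moves within $y_k\cdot I$. Repeating such moves gives (b).

Condition (c) follows from (b) and $p_1G(y)=G(y\circ0)$. Condition (d) is the first equation of (10) for the array whose only nonzero row is $W_k=y$. The upper zone follows in mirror image.

*Sufficiency of Form I.* Formula (3) and its mirror image assign the same value to $M(x)$ truncated to $[\alpha,\beta]$. That value is the $\pi$-average of the truncated prizes, in the coordinate $\varphi$. So the two formulas define a unique $M(x)$. The injective map $x\mapsto(x\wedge\beta,x\vee\alpha)$ carries $M$ to a pair of expectations. Hence $M$ is a solution.

*Sufficiency of Form II.* The map $x\mapsto M(x,y)$ sends each piece continuously and monotonically into itself. It fixes $\alpha$, $\beta$ and every point between them outside the intervals $C$. Continuity, monotonicity and idempotence follow directly. It remains to check (9).

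For $x\in\bar C$ we have $H_C(z\circ W)=H_C(z)$, and the translations in (5) commute. So (9) holds. It is trivial at the other points of $[\alpha,\beta]$.

For $x\le\alpha$ it suffices to prove (10), since both sides of (9) then equal

$$p_1^2(x)\oplus p_1G(y)\oplus p_1G(z)\oplus G(0\circ W).$$

By (a) and (d), $G(0\circ W)=\bigoplus_{k,j}p_jG(W_{kj}e_k)$. Taking $y=se_j$ in (d) gives $p_kG(se_j)=p_jG(se_k)$. This proves the first equation of (10).

For the second, let $z^+$ be $z$ with its coordinates below $\alpha$ replaced by $0$. By (a) and (b),

$$G(z\circ W)=G(z^+)\oplus\bigoplus_{z_k<\alpha}\big(p_kp_1(z_k)\oplus p_kG(W_k)\big).$$

The terms $p_kG(W_k)$ with $z_k\ge\alpha$ may be added, because $G(z^+)\ge p_k(\alpha)$ absorbs them. By (a) and (c), the result is $p_1G(z)\oplus G(0\circ W)$. The case $x\ge\beta$ is the mirror image. ∎

**Example:** Three Decision Makers.

**Spohnian utility.** Identify the pair $(a,b)$ with $b-a\in[-\infty,\infty]$. Let $\kappa_1=0$ and $d=\min_{k\ge2}\kappa_k$. Then (1) has Form II with $\alpha=-d$, $\beta=d$ and no intervals $C$. In the lower zone,

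$$\oplus=\max,\qquad p_k(s)=s-\kappa_k,\qquad G(y)=\max_{k\ge2}\{(y_k\wedge0)-\kappa_k\}.$$

**Ranks with coefficients.** Take unbounded cells $K_0>K_1>\cdots$, and write the point of $K_j$ with coordinate $c$ as $c\epsilon^j$. Choose integer ranks $\kappa_i$ and positive coefficients $c_i$ that sum to $1$ over the states of rank $0$. The maps $p_i(c\epsilon^j)=c_ic\,\epsilon^{j+\kappa_i}$ are weights. This decision maker keeps the leading term of expected utility.

**A nonadditive solution.** Let $n=3$, and identify $C=(0,\frac12)$ with $\mathbb R$. Put $M(x,y,z)=x+H(y\vee\frac12,z\vee\frac12)$ for $x\in C$, and $M(x,y,z)=x$ otherwise. This is a solution for *every* continuous nondecreasing $H$ with $H(\frac12,\frac12)=0$. The arbitrary functions in Form II therefore cannot be eliminated. ∎

## 4 Qualitative vs. Quantitative Weights

In the last example, differences between prizes in $C$ are ignored entirely when they occur in state 2. The next axiom excludes this.

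**Axiom 5 (Every state matters)** *For each state $i$ and prizes $x<x'$, there is some simple lottery in which replacing $x$ by $x'$ in state $i$ is a strict improvement.*

Expected utility with positive probabilities satisfies Axiom 5, and so does (1) with finite degrees of disbelief. The axiom forces a representation of exactly the shape of (1).

**Theorem 2** *A solution satisfies Axiom 5 if and only if there are two scales $S_0,S_1$ with bijective weights $p^0,p^1$, and a continuous injective map $U=(U_0,U_1):I\to S_0\times S_1$, such that*

$$U_j(M(x))=\bigoplus_i p_i^j\big(U_j(x_i)\big),\qquad j=0,1,\tag{12}$$

*where $U_0$ is nondecreasing, $U_1$ is nonincreasing, and $U_0(0)=U_1(1)=0$.*

**Proof:** Assume (12). If $U_0$ separates $x$ from $x'$, pay $0$ in all the other states. If $U_1$ separates them, pay $1$. This verifies Axiom 5.

Conversely, assume Axiom 5. In both forms, a prize $x\le\alpha$ in state $i$ affects $M$ only through $p_i(x)$. So every $p_i$ is injective on $[0,\alpha]$, and the mirror statement holds as well. We first obtain (12) with injective weights.

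In Form II, condition (d) now gives $G(y)=\bigoplus_jG(y_je_j)$. There is no interval $C$, since state 2 would not matter on it. Let $U_0(s)=G(se_2)$, with values in the scale $[0,\alpha]$, and let $U_1$ be its mirror image. Both are endomorphisms by (2), so (12) holds. The prize in state 2 affects $M$ only through $U$. Hence $U$ is injective.

In Form I, let $\pi_k=0$, and suppose $p_k(s)=p_k(s')$ for some $s<s'$ in the last cell. Choose $i$ with $0<\pi_i<1$. Since $p_k$ is additive and commutes with $p_i$, it is constant on $[t,t+\pi_i^m(s'-s)]$ whenever $t\ge\pi_i^ms$. So it is constant on the whole cell. The same then holds for every $p_j$ with $\pi_j=0$, because $p_kp_j=p_jp_k$ and $p_k$ is injective on $[0,\alpha]$.

In this situation, take $S_0=[0,\alpha]$ and $U_0(x)=x\wedge\alpha$. Otherwise, take $S_0=S$ and $U_0(x)=x\wedge\beta$. In both cases the weights are injective and (12) follows from (3). Define $U_1$ in mirror image. The first case cannot occur at both ends, since state $k$ would then not matter on $[\alpha,\beta]$. So $U$ is injective.

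Finally, $\lambda=p_1\cdots p_n$ embeds $S_0$ as an initial subscale of itself. Replace $S_0$ by the direct limit $\bigcup_m\lambda^{-m}S_0$, and adjoin a top point if there is none. The operation and the weights extend. The map $\lambda$ becomes bijective, and therefore so do its commuting factors. Do the same for $S_1$. ∎

The weights in (12) are still maps. We now extract numbers from them.

**Theorem 3** *Let $p_1,\dots,p_n$ be bijective weights on a scale $S$, and let $F$ be the set of their common fixed points. On $F$, the expectation is the maximum. Each component $B$ of $S\setminus F$ is of one of two kinds.*

1. *(Probabilistic.) $B$ is an unbounded cell, on which the expectation is $\sum_i\pi_is_i$ for a positive probability vector $\pi$.*
2. *(Spohnian.) There are a nonzero disbelief vector $\kappa$ with finite entries, and a nonincreasing function $r:B\to\mathbb R$ that is unbounded in both directions, such that for all $s,s_1,\dots,s_n\in B$,*

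$$r(p_i(s))=\kappa_i+r(s),\qquad r\Big(\bigoplus_ip_i(s_i)\Big)=\min_i\{\kappa_i+r(s_i)\}.$$

*In the second case, $\kappa$ is unique up to a positive factor.*

**Proof:** The set $F$ is closed and contains both ends of $S$. If $s\in F$, then $s=\bigoplus_ip_i(s)\ge s\oplus s$. So $F$ consists of idempotents, which proves the first claim.

Each $p_i$ maps $B$ onto itself, and $p_i(s)\le s$. Hence $\lambda=p_1\cdots p_n$ has no fixed point in $B$.

If $B$ contains no idempotent, it is a cell. A continuous additive bijection of a cell is linear, and it is the identity if the cell is bounded. This gives the first kind.

Otherwise, the idempotents in $B$ form a nonempty, relatively closed, invariant set $K$. Its quotient by $\lambda$ is compact. By the Markov–Kakutani theorem, the commuting maps $p_i$ preserve a probability measure on this quotient. Lift it to an invariant measure $\mu$ on $B$, supported on $K$, with $\mu([\lambda s,s))=1$.

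Fix $s_0\in B$. Put $r(s)=\mu([s,s_0))$ for $s\le s_0$, and $r(s)=-\mu([s_0,s))$ otherwise. By invariance, $\kappa_i=\mu([p_i(s),s))$ does not depend on $s$. Thus $r(p_i(s))=\kappa_i+r(s)$ and $\sum_i\kappa_i=1$, so $r$ is unbounded in both directions.

The interval $[s\vee t,s\oplus t)$ contains no idempotent, so $r(s\oplus t)=\min(r(s),r(t))$. This proves the second formula. Taking all the $s_i$ equal shows that $\min_i\kappa_i=0$.

For uniqueness, fix $s\in B$. For each $m$, choose $l$ with $\lambda^{l+1}s\le p_i^m(s)\le\lambda^ls$. Every admissible $\kappa$ satisfies

$$\frac lm\le\frac{\kappa_i}{\sum_j\kappa_j}\le\frac{l+1}m.$$

Letting $m\to\infty$ determines this ratio. ∎

Addition of ranks and minimization over states thus follow from preferences over a single repeatable experiment. Two qualifications are needed. First, $r$ may be coarser than the preference. In the example of ranks with coefficients, it records only the exponent of $\epsilon$. Second, different components may carry different vectors $\pi$ or $\kappa$, since the axioms do not require beliefs to be the same at all stakes.

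## 5 Related Work

Aczél [1] solved the strictly increasing bisymmetry equation, and Münnich, Maksa and Mokken [13] treated the nonsymmetric case in $n$ variables. Its use as a foundation for utility goes back to Pfanzagl [14]. Kiss and Okamura [9] have recently studied which regularity assumptions can be removed. Among other results, they show that a continuous bisymmetric binary operation whose value lies strictly between any two distinct arguments is a weighted quasi-arithmetic mean. That hypothesis also excludes Spohnian utility.

The closest predecessor of Theorem 1 is the classification of symmetric nonstrict means by Fodor and Marichal [7]. The division into three zones and the appearance of ordinal sums are already present there. Without symmetry, the weights can move one part of the scale to another, which is what produces degrees of disbelief. Leading states and the translations (5) also appear only then. Couceiro and Lehtonen [3] classify the bisymmetric lattice polynomials on a chain, a class that includes the possibilistic criteria of [6]. We know of no earlier classification that assumes neither strictness, symmetry, nor a particular functional form.

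Idempotent bisymmetric algebras are known as modes [15]. The identity $s(zw)=sz$ of (7) is characteristic of differential modes, and it is known that ternary differential modes need not have an additive representation [11]. Our third example is a continuous, ordered algebra of this type. The invariant measure in Theorem 3 is the classical construction of translation numbers.

Within qualitative decision theory, the two-component utility is due to Giang and Shenoy [8]. Weng [17] extends it to uncertainty measured in a given semiring. Dubois, Fodor, Prade and Roubens [4] study an equation close to bisymmetry for decomposable measures. Dubois, Pap and Prade [5] show that mixtures built from a continuous t-norm and t-conorm combine probability and possibility through a threshold. All of these works begin with a calculus. Here the operation $\oplus$, the weights and the two components are conclusions.

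## 6 Summary and Conclusions

We have classified the continuous, weakly monotone certainty equivalents for which the order of independent trials is irrelevant. The classification holds for any finite number of states, and it needs no reference lotteries and no prior measure of uncertainty. It does need an interval of prizes, and we have not classified the solutions on discrete scales.

When every state matters in some context, there is a linear utility with two components, measured from the worst prize and from the best. On the common fixed points of its weights, each component is a plain maximum. On each remaining interval, the weights are probabilities or they determine Spohnian degrees of disbelief.
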